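\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\V}{\mathbf V}
\newcommand{\tV}{\widetilde{\mathbf V}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lg}{\mathsf L}
\newcommand{\J}{\mathcal J}
\newcommand{\Nb}{\mathcal N}

\title{Minimal Displacement Coarse Problems for Block BDDC/FETI-DP Preconditioners of Biot's Consolidation Model on Cartesian Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how small the displacement coarse problem of the block BDDC/FETI-DP preconditioner for the three-field Biot model can be if the condition number bound $C(1+\log(H/h))^2$ is to be kept. For constant coefficients and a Cartesian partition of a square or cube into $N$ subdomains, the threshold as $N\to\infty$ is $d-1$ primal variables per subdomain in dimension $d=2,3$. The usual choices have $2$ and $12$. For every $\varepsilon>0$ and large $N$, we construct primal spaces with at most $(d-1+\varepsilon)N$ variables and a constant $C$ that depends on $\varepsilon$. In two dimensions with a clamped boundary, the threshold is attained by keeping a single displacement component at each vertex. In three dimensions, it is not attained by any choice of vertex, edge and face variables shared by all adjacent subdomains, periodic or not. One average per edge is sufficient there if the four lateral sides are clamped. For shape-regular partitions and arbitrary jumps of the shear modulus, $1+\varepsilon$ pairwise constraints per rigid body mode are sufficient, at the price of a factor $\varepsilon^{-2}$. The pressure blocks are unchanged and are assumed to satisfy their usual bounds, and the estimates for the coupled system depend on a weighted inf-sup constant.
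\end{abstract}

\section{Introduction}
Biot's consolidation model governs the slow deformation of a porous solid saturated by a fluid. Its three-field formulation in displacement, total pressure and pressure \cite{LMW,OR} avoids locking and leads to large indefinite linear systems. Following work on the Stokes equations and on almost incompressible elasticity \cite{TL,WZSP}, Chu, Pavarino and Zampini \cite{CPZ} reduced these systems to a positive definite interface problem. They preconditioned it with BDDC blocks for the two pressures and a FETI-DP block for the displacement, and obtained the bound $C(1+\log(H/h))^2$.

Every iteration of this method solves a global problem for the primal displacement variables. As pointed out in \cite[Section 3.1]{CPZ}, these variables have to control the rigid body motions of the subdomains, while efficiency requires their number to be minimized. On a Cartesian partition, the vertex values used there in two dimensions amount to $2$ variables per subdomain. Vertex values and edge averages in three dimensions amount to $12$.

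The selection of primal variables has been studied since FETI-DP \cite{FLLPR} and BDDC \cite{D} were introduced. Vertex constraints in the plane were analyzed in \cite{MT}, and edge and face constraints in \cite{KWD}. Klawonn and Widlund \cite{KW} gave sufficient conditions for three-dimensional elasticity with coefficient jumps, in terms of fully primal faces and acceptable paths. Algorithms for choosing corners are described in \cite{D,SCBN}, and adaptive constraints in \cite{MS1,KCW}. Small coarse spaces have also been obtained by changing the method, through overlap \cite{DW} or perturbed local problems \cite{BN}. To our knowledge, the least number of primal variables compatible with the polylogarithmic bound has not been determined.

This paper determines it, to leading order in the number $N$ of subdomains, for Cartesian partitions and constant coefficients. We make three contributions.

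First, we construct small primal spaces. In the plane, with a clamped boundary, it is enough to make the horizontal displacement primal at the black vertices of a checkerboard and the vertical displacement at the white ones. This halves the coarse problem, and an asymptotically smaller one would be singular. No face is fully primal in this space: a face carries two constraints for three relative rigid motions, and the remaining motion is controlled by a global identity. In three dimensions, the same idea gives one variable per edge when the lateral sides are clamped. With any clamped side, $(d-1+\varepsilon)N$ variables suffice for large $N$.

Second, we prove that $d-1$ is the threshold, and that in three dimensions it cannot be reached. At fixed $H/h$, scalability requires the number of constraints to exceed the number $6N$ of rigid body modes by a fixed fraction. These lower bounds cover arbitrary functionals on vertices, edges and faces, shared by all adjacent subdomains. The difference between the dimensions comes from a determinant of degree $d$, which can be definite for $d=2$ but must vanish for $d=3$.

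Third, for general shape-regular partitions and arbitrary jumps of the shear modulus, we show that $1+\varepsilon$ pairwise constraints per rigid body mode give the bound $C\varepsilon^{-2}(1+\log(H/h))^2$ for the FETI-DP block.

Several ideas come from other fields. The count of constraints is Maxwell's rule for frames \cite{Max}. Guest and Hutchinson \cite{GH} showed that a periodic truss cannot be both statically and kinematically determinate. Sun et al.\ \cite{SSML} found that the twisted kagome lattice, which meets Maxwell's count, has a conformally invariant elastic energy. Our planar space is an analogue of that lattice, and it rests on the discrete Cauchy--Riemann equations studied by Duffin \cite{Duf}. The lower bound uses the localization technique of H-convergence \cite{MuT}. The third result applies a subset selection theorem \cite{BSS,BDM,AB}, in the spirit of the ultrasparse graph preconditioners of \cite{ST}.

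The paper is organized as follows. Section 2 states the discrete problem. Section 3 describes the dual-primal method and reduces its analysis to piecewise rigid motions. Section 4 constructs the small primal spaces, and Section 5 proves the lower bounds and the main result.

\section{Mixed finite element discretization}
Let $\Omega\subset\R^d$, $d=2,3$, be a Lipschitz polygon or polyhedron with a shape-regular, quasi-uniform coarse mesh $\mathcal T_H$ of simplices or parallelepipeds. A \emph{face} always has dimension $d-1$. We divide $\Omega$ into $N\ge2$ subdomains $\Omega_i$, each a union of boundedly many coarse elements connected through faces. The displacement is clamped on $\Gamma_d$, a nonempty union of closed coarse faces, and tractions are given on the rest of $\partial\Omega$. The pressure vanishes on a part of $\partial\Omega$ of positive measure.

The Lam\'e parameters $\mu,\lambda$, the Biot--Willis coefficient $\alpha$ and the conductivity $\kappa$ are positive and constant in each subdomain. As in \cite{CPZ}, the storage coefficient is $\alpha^2/\lambda$. Let $\V$, $W$ and $Q$ be continuous Lagrange spaces of fixed degrees on a shape-regular, quasi-uniform refinement $\mathcal T_h$ of $\mathcal T_H$. We seek the displacement, total pressure and pressure $(u,\xi,p)\in\V\times W\times Q$ with
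\begin{equation}\label{eq:biot}
\begin{aligned}
a(u,v)+b(v,\xi)&=(f,v)&&\forall v\in\V,\\
b(u,\eta)-c(\xi,p;\eta,q)&=(g,q)&&\forall(\eta,q)\in W\times Q,
\end{aligned}
\end{equation}
where
\begin{gather*}
a(u,v)=\sum_i2\mu_i\int_{\Omega_i}\epsilon(u):\epsilon(v),\qquad
b(v,\eta)=-\sum_i\int_{\Omega_i}\eta\,\mathrm{div}\,v,\\
c(\xi,p;\eta,q)=\int_\Omega\frac1\lambda(\xi-\alpha p)(\eta-\alpha q)+\frac{\alpha^2}\lambda pq+\kappa\nabla p\cdot\nabla q .
\end{gather*}
We write $|v|_a^2=a(v,v)$ and $e(p)=\int_\Omega\kappa|\nabla p|^2+2\alpha^2\lambda^{-1}p^2$. Let $\beta$ be the largest number in $(0,1]$ such that
\begin{equation}\label{eq:beta}
\beta^2\|\mu^{-1/2}\eta\|_0^2\le\sup_{v\in\V}\frac{b(v,\eta)^2}{|v|_a^2}+\|\lambda^{-1/2}\eta\|_0^2\qquad\forall\eta\in W .
\end{equation}
We always have $\beta^2\ge\min\{1,\min_i\mu_i/\lambda_i\}$. For constant $\mu$, a stable Stokes pair and a nonempty traction boundary, $\beta$ is bounded below independently of $\lambda$.

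We set $\Lg=1+\log(H/h)$. Unless stated otherwise, $C$ depends only on the regularity of the meshes and subdomains, the polynomial degrees, an upper bound for $\mu_i/\lambda_i$, and the constant in \eqref{eq:pblock} below.

The \emph{Cartesian setting} is the following special case. The domain $(0,1)^d$ is divided into $N=n^d$ equal squares or cubes, $n\ge3$, which carry translates of one uniform mesh. The coefficients are constant, and $\Gamma_d$ is a union of sides of $\Omega$.

\section{Subspace decomposition and interface operators}
\subsection{Primal variables}
An \emph{interface class} $\gamma$ is an open face, an open edge or a vertex of $\mathcal T_H$ that belongs to the closures of at least two subdomains and does not lie in $\Gamma_d$. The indices of these subdomains form the set $\Nb_\gamma$. For any coarse face, edge or vertex $\gamma$, let $(v,w)_\gamma$ be the arithmetic mean of $v\cdot w$ over the displacement nodes of $\gamma$, with norm $\|\cdot\|_\gamma$. We assume that $H/h$ exceeds a fixed constant, so that $\sup_\gamma|v|\le C\|v\|_\gamma$ for affine $v$.

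Let $\V^{(i)}$ be the restriction of $\V$ to $\Omega_i$. For $w=(w_i)\in\prod_i\V^{(i)}$, we write $[w]$ for the jump across an interface face. A \emph{primal variable} is a triple $(\gamma,\varphi,\mathcal S)$, where $\gamma$ is an interface class, $\|\varphi\|_\gamma=1$ and $\mathcal S\subset\Nb_\gamma$. It imposes
\begin{equation}\label{eq:constraint}
(w_i-w_j,\varphi)_\gamma=0\qquad\forall i,j\in\mathcal S .
\end{equation}
The variable is \emph{full} if $\mathcal S=\Nb_\gamma$. Vertex values, edge and face averages and moments, as normally used, are full. Variables that are not full are constructed only in Section \ref{sec:jumps}.

Given a set $\Pi$ of $n_\Pi$ primal variables, let $\tV\subset\prod_i\V^{(i)}$ be the subspace defined by \eqref{eq:constraint}. The coarse problem has at most $n_\Pi$ unknowns. The number of independent constraints is the codimension $m_\Pi$ of $\tV$. We call $\Pi$ \emph{admissible} if $a$ is positive definite on $\tV$; otherwise the partially assembled problem is singular.

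Let $\mathcal R$ be the space of rigid motions, of dimension $r_d=d(d+1)/2$. If $N_0$ subdomains do not touch $\Gamma_d$, then every admissible $\Pi$ satisfies Maxwell's count
\begin{equation}\label{eq:maxwell}
r_dN_0\le m_\Pi\le\sum_{(\gamma,\varphi,\mathcal S)\in\Pi}(|\mathcal S|-1).
\end{equation}
Indeed, with fewer constraints, $\tV$ would contain a nonzero piecewise rigid field supported on these subdomains.

\subsection{Reduced system and block preconditioner}
Let $\Pi$ be admissible. Let $B_\Delta w$ list the differences $w_i(x)-w_j(x)$ at the interface nodes, and let $\Lambda=B_\Delta\tV$. We enforce continuity by a multiplier $\lambda_\Delta\in\Lambda$ and eliminate the displacement and the interior pressures. This gives the reduced operator $G$ of \cite{CPZ}. For $x=(\xi_\Gamma,p_\Gamma,\lambda_\Delta)$,
\begin{equation}\label{eq:G}
x^TGx=\min_{\xi,p}\Big\{\sup_{v\in\tV}\frac{(b(v,\xi)+\lambda_\Delta^TB_\Delta v)^2}{|v|_a^2}+c(\xi,p;\xi,p)\Big\},
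\end{equation}
where $\xi$ and $p$ have the interface values $\xi_\Gamma$ and $p_\Gamma$.

The preconditioner is $M^{-1}=\mathrm{diag}(M_\xi^{-1},M_p^{-1},M_\lambda^{-1})$. Its first two blocks are the BDDC preconditioners of \cite{CPZ} for the Schur complements $\widehat S_\xi$ and $\widehat S_p$ of the forms $\|\mu^{-1/2}\xi\|_0^2$ and $e(p)$. They do not depend on $\Pi$. The eigenvalues of $M_\xi^{-1}\widehat S_\xi$ lie in $[1,C]$, since local mass matrices are equivalent to their diagonals. We assume throughout that
\begin{equation}\label{eq:pblock}
\text{the eigenvalues of }M_p^{-1}\widehat S_p\text{ lie in }[1,C\Lg^2].
\end{equation}
For constant coefficients and the usual primal pressure variables, this is the standard BDDC bound; see \cite[Section 5.1]{CPZ}.

The last block is the Dirichlet preconditioner. On $\gamma$, let $\delta_j^\dagger=\mu_j/\sum_{l\in\Nb_\gamma}\mu_l$. Define $(P_Dw)_i\in\V^{(i)}$ as the function of least energy whose values at the nodes of each interface class $\gamma$ of $\Omega_i$ are $\sum_{j\in\Nb_\gamma}\delta_j^\dagger(w_i-w_j)$. Then $P_Dw$ depends only on $B_\Delta w$ and has the same jumps as $w$, so $P_D$ maps $\tV$ into itself. We set
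\[
(B_\Delta w)^TM_\lambda^{-1}(B_\Delta w)=|P_Dw|_a^2,\qquad
\omega_\Pi=\sup_{w\in\tV}\frac{|P_Dw|_a^2}{|w|_a^2}.
\]

\subsection{Preliminary results}
The first lemma isolates the influence of $\Pi$ on the coupled system. Its upper bound follows the lines of \cite{CPZ,WZSP}.

\begin{lemma}\label{lem:block}
For every admissible $\Pi$, the eigenvalues of $M^{-1}G$ lie in $[\beta^2/C,\,C(\Lg^2+\omega_\Pi)]$, and $\cond(M^{-1}G)\ge\beta^2\omega_\Pi/C$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the expression in braces in \eqref{eq:G}, and let $\lambda_\Delta^TS_\lambda\lambda_\Delta=\sup_{v\in\tV}(\lambda_\Delta^TB_\Delta v)^2/|v|_a^2$. By Young's inequality, $c(\xi,p;\xi,p)$ lies between $1/4$ and $2$ times $\|\lambda^{-1/2}\xi\|_0^2+e(p)$. Restricting the supremum in $\Phi$ to $\V$ and using \eqref{eq:beta} gives $\beta^2\|\mu^{-1/2}\xi\|_0^2\le4\Phi$. Since $|b(v,\xi)|\le C|v|_a\|\mu^{-1/2}\xi\|_0$, the triangle inequality yields
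\[
C^{-1}\beta^2\Psi\le\Phi\le C\Psi,\qquad\Psi=\|\mu^{-1/2}\xi\|_0^2+e(p)+\lambda_\Delta^TS_\lambda\lambda_\Delta .
\]
After minimization, the same inequalities relate $G$ and $\mathrm{diag}(\widehat S_\xi,\widehat S_p,S_\lambda)$.

By duality, $y^TS_\lambda^{-1}y=\min\{|w|_a^2:w\in\tV,\ B_\Delta w=y\}$ for $y\in\Lambda$. Hence the eigenvalues of $M_\lambda^{-1}S_\lambda$ are at least $1$, and the largest is $\omega_\Pi$; see also \cite{MS2}. This proves the inclusion, and shows that the largest eigenvalue of $M^{-1}G$ is at least $\beta^2\omega_\Pi/C$. Vectors $(\xi_\Gamma,0,0)$ show that the smallest is at most $C$.
\end{proof}

\begin{remark}
Let $\mu$ be constant, the Stokes pair stable and $\Gamma_d=\partial\Omega$. Then \eqref{eq:beta} holds uniformly in $\lambda$ for $\eta$ of zero mean. Requiring the minimizer $\xi$ in \eqref{eq:G} to have zero mean is one linear condition on $x$. Hence all eigenvalues but the smallest are bounded below uniformly in $\lambda$, for every admissible $\Pi$. This outlier is the one observed in \cite[Section 6.3]{CPZ}.
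\end{remark}

Let $\tau_\gamma=H^{d-2}$, except that $\tau_\gamma=h$ for vertices in three dimensions. Write $\|z\|_{1,j}^2=\|\nabla z\|_{L^2(\Omega_j)}^2+H^{-2}\|z\|_{L^2(\Omega_j)}^2$. Let $\mathcal E_{i,\gamma}(z)$ be the least value of $\|\nabla v\|_{L^2(\Omega_i)}^2$ over finite element functions $v$ that equal $z$ at the nodes of $\gamma$ and vanish at the other nodes of $\partial\Omega_i$. We recall the face, edge and vertex estimates of \cite[Chapter 4]{TW}; see also \cite{MT,KW}. They extend to any fixed degree by equivalence with the lowest order interpolant on the nodal submesh.

\begin{lemma}\label{lem:tools}
Let $\gamma\subset\partial\Omega_i\cap\partial\Omega_j$ be a coarse face, edge or vertex, where $i=j$ is allowed. For finite element functions $z$ on $\Omega_j$ and $\varphi\in\mathcal R$,
\[
\mathcal E_{i,\gamma}(z)\le C\Lg^2\|z\|_{1,j}^2,\qquad
\mathcal E_{i,\gamma}(\varphi)\le C\Lg\,\tau_\gamma\|\varphi\|_\gamma^2,\qquad
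\tau_\gamma\|z\|_\gamma^2\le C\Lg\|z\|_{1,j}^2 .
\]
The last bound holds without $\Lg$ for faces, and for vertices in three dimensions.
\end{lemma}

By Korn's inequality, every $w\in\prod_i\V^{(i)}$ splits as
\begin{equation}\label{eq:split}
w_i=r_i+z_i,\qquad r_i\in\mathcal R,\qquad\|z_i\|_{1,i}\le C\|\epsilon(w_i)\|_{L^2(\Omega_i)} .
\end{equation}
With $\mu_{ij}=\min\{\mu_i,\mu_j\}$, we define
\begin{align*}
\J(r)&=\sum_\gamma\ \sum_{i<j\text{ in }\Nb_\gamma}\mu_{ij}\tau_\gamma\|r_i-r_j\|_\gamma^2,\\
\J_\Pi(r)&=\sum_{(\gamma,\varphi,\mathcal S)\in\Pi}\ \sum_{i<j\text{ in }\mathcal S}\mu_{ij}\tau_\gamma(r_i-r_j,\varphi)_\gamma^2
+\sum_i\sum_{\gamma\subset\partial\Omega_i\cap\Gamma_d}\mu_i\tau_\gamma\|r_i\|_\gamma^2 .
\end{align*}
The form $\J$ measures the jumps on all interface classes. The form $\J_\Pi$ measures what is detected by the primal variables and by the clamped coarse faces, edges and vertices.

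\begin{lemma}\label{lem:criterion}
Let $\Pi$ have a bounded number of variables on each class, and suppose that $\J\le K\J_\Pi$ on $\mathcal R^N$. Then $\Pi$ is admissible and $\omega_\Pi\le C(1+K)\Lg^2$.
\end{lemma}
\begin{proof}
Split $w\in\tV$ as in \eqref{eq:split}. Every functional occurring in $\J_\Pi$ vanishes on $w$. Hence $\J_\Pi(r)=\J_\Pi(z)\le C\Lg|w|_a^2$ by Lemma \ref{lem:tools}. The same lemma and the inequality $\mu_i(\delta_j^\dagger)^2\le\mu_{ij}$ give
\[
|P_Dw|_a^2\le C\sum_\gamma\sum_{i,j\in\Nb_\gamma}\mu_{ij}\,\mathcal E_{i,\gamma}(w_i-w_j)
\le C\Lg^2|w|_a^2+C\Lg\,\J(r)\le C(1+K)\Lg^2|w|_a^2 .
\]
If $|w|_a=0$, then $w=r$ and $\J(r)=0$. Thus $w\in\V$, and so $w=0$.
\end{proof}

In proofs for the Cartesian setting, we rescale so that $H=1$ and $2\mu=1$. This does not change $\omega_\Pi$. The subdomains around a class are connected through faces, and a rigid motion is determined by its values on a face. Therefore
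\begin{equation}\label{eq:faces}
\J(r)\le C\sum_F\|[r]\|_F^2\qquad\forall r\in\mathcal R^N,
\end{equation}
where $F$ runs over the interface faces.

\section{Small primal spaces and their convergence rates}
\subsection{The alternating primal space}
For $v\in\mathbb Z^2$, let $\nu_v=e_1$ if $v_1+v_2$ is even and $\nu_v=e_2$ otherwise.

\begin{lemma}\label{lem:plane}
Let a rectangle be divided into unit squares $T_i$ with integer vertices, and let $r_i(x)=t_i+\vartheta_i(-x_2,x_1)$. Let $\psi$ be a function on the vertices that vanishes on the boundary, and set $\eta_{i,v}=\nu_v\cdot r_i(v)-\psi(v)$ for each corner $v$ of $T_i$. Then
\[
\sum_i\vartheta_i^2+\sum_S\max_S|[r]|^2\le C\sum_{i,v}\eta_{i,v}^2,
\]
where $S$ runs over the interior sides and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\psi_1,\dots,\psi_4$ be the values at the corners of $T_i$, numbered counterclockwise from the lower left. Let $\sigma_i=1$ if the lower left corner is even and $\sigma_i=-1$ otherwise. Evaluating $\nu_v\cdot r_i(v)$ at the corners gives, for both signs,
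\[
\sigma_i(\psi_1-\psi_3)=\vartheta_i+\eta_i',\qquad\psi_2-\psi_4=\vartheta_i+\eta_i'',\qquad|\eta_i'|+|\eta_i''|\le\sum_v|\eta_{i,v}| .
\]
On the other hand,
\[
(\psi_1-\psi_3)(\psi_2-\psi_4)=\psi_1\psi_2+\psi_3\psi_4-\psi_1\psi_4-\psi_2\psi_3 .
\]
Each term belongs to one side of $T_i$, with a plus sign for horizontal sides and a minus sign for vertical ones. An interior side occurs in two squares with opposite $\sigma_i$, and boundary sides contribute nothing. Multiplying by $\sigma_i$ and summing, we obtain
\begin{equation}\label{eq:null}
\sum_i(\vartheta_i+\eta_i')(\vartheta_i+\eta_i'')=0 .
\end{equation}
Young's inequality now bounds $\sum_i\vartheta_i^2$.

A side shared by $T_i$ and $T_j$ has one even and one odd endpoint. The rigid motion $r_i-r_j$ is determined by its rotation $\vartheta_i-\vartheta_j$, its first component at the even endpoint and its second component at the odd endpoint. The last two are of the form $\eta_{i,v}-\eta_{j,v}$, which bounds the jumps.
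\end{proof}

In the Cartesian setting, the \emph{alternating set} consists of the following full variables. For $d=2$, each interface vertex $Hv$ carries the component $\nu_v\cdot u$. For $d=3$, each interface edge carries the average of one transverse component. If $x_a$ and $x_b$, $a<b$, are the coordinates that are constant along the edge, this component is $u_a$ when $(x_a+x_b)/H$ is even and $u_b$ otherwise. We denote its direction by $\nu$. There are no vertex variables for $d=3$.

\begin{theorem}\label{thm:alt}
Consider the Cartesian setting. For $d=2$, let $\Gamma_d=\partial\Omega$. For $d=3$, let $\Gamma_d$ contain the four sides parallel to $e_3$. Then the alternating set is admissible, and
\[
\omega_\Pi\le C\Lg^2,\qquad\cond(M^{-1}G)\le C\beta^{-2}\Big(1+\log\frac Hh\Big)^2 .
\]
It has $(n-1)^2$ variables for $d=2$ and fewer than $3N$ for $d=3$.
\end{theorem}
\begin{proof}
For $d=3$ there are at most $3n(n-1)^2+4n(n-1)<3n^3$ interface edges. Fix $r\in\mathcal R^N$, and call a family of quantities \emph{controlled} if the sum of their squares is at most $C\J_\Pi(r)$. By Lemmas \ref{lem:block} and \ref{lem:criterion} and by \eqref{eq:faces}, it suffices to show that the face jumps are controlled.

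For $d=2$, let $\psi(v)=\nu_v\cdot r_j(v)$ at each interior vertex, for one adjacent square $T_j$. The numbers $\eta_{i,v}$ are then controlled, and Lemma \ref{lem:plane} applies.

For $d=3$, cut each layer of cubes, in each of the three directions, by its midplane. The in-plane components of $r_i$ form a planar rigid motion on a square. The corners of these squares are midpoints of edges, and the edge average of an affine function is its midpoint value. Hence $\nu\cdot(r_i-r_j)$ is controlled at every corner shared by two squares, because the edge is either primal or clamped. Moreover, $r_i$ itself is controlled on cubes with a clamped face.

The horizontal layers are clamped all around, so Lemma \ref{lem:plane} controls their rotations and planar jumps. In particular, it controls the normal jump at the center of every vertical interface face.

Consider next the vertical layers with coordinates $(x_1,x_3)$; those with coordinates $(x_2,x_3)$ are treated in the same way. On a vertical interior side, $e_1\cdot[r]$ is controlled at the midpoint and at one endpoint, and $e_3\cdot[r]$ is controlled at the other endpoint. These three values determine the planar jump, which is therefore controlled.

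Now let $S$ be a horizontal interior side, with endpoints $v$, where $\nu=e_1$, and $v'$, where $\nu=e_3$. If $v$ is on the lateral boundary, both adjacent cubes have a clamped face and the jump is controlled. Otherwise, let $S''$ be the other horizontal side at $v$, with far endpoint $v''$. As rigid motions, the jumps across $S$ and $S''$ differ by jumps across the two vertical sides at $v$. So the jump across $S$ has a controlled $e_3$ component at $v'$ and $v''$ and a controlled $e_1$ component at $v$. These values again determine it.

Korn's inequality for piecewise $H^1$ fields \cite{Br}, applied to a piecewise rigid field on a square with clamped sides, states that
\[
\sum_i\vartheta_i^2\le C\sum_{S\text{ interior}}\max_S|[r]|^2+C\sum_{S\text{ clamped}}\max_S|r|^2,
\]
with $C$ independent of $n$. Hence the rotations in the vertical layers are controlled too.

We have now controlled all three components of the rotation of each $r_i$. The center of an interface face lies in two midplanes whose directions span $\R^3$, so $[r]$ is controlled there. This controls $\|[r]\|_F$.
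\end{proof}

Up to a permutation of the axes, the case $d=3$ includes the boundary conditions of the scalability tests in \cite{CPZ}.

\subsection{Primal spaces with $d-1+\varepsilon$ variables per subdomain}
Let $3\le k\le n$. Divide each coordinate range into intervals of between $k$ and $2k$ subdomains. This groups the subdomains into rectangular blocks. A subdomain is a \emph{wall} if it touches the boundary of its block. Let $\Pi_k$ consist of the following full variables:
\begin{itemize}
\item[(a)] on each face between two walls, the moments against an orthonormal basis of $\mathcal R$;
\item[(b)] for $d=2$, the alternating variable at each vertex inside a block;
\item[(c)] for $d=3$, the alternating variable and the average of $u_3$ on each vertical edge inside a block.
\end{itemize}

\begin{theorem}\label{thm:near}
In the Cartesian setting, with any nonempty $\Gamma_d$, the set $\Pi_k$ is admissible and
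\[
n_{\Pi_k}\le\Big(d-1+\frac{2d^2r_d}{k}\Big)N,\qquad\cond(M^{-1}G)\le C_k\beta^{-2}\Big(1+\log\frac Hh\Big)^2,
\]
where $C_k$ depends on $k$ but not on $N$ or $H/h$.
\end{theorem}
\begin{proof}
There are at most $2dN/k$ walls, and so at most $2d^2N/k$ faces in (a). The variables in (b) or (c) number at most $(d-1)N$.

We claim that a piecewise rigid field on one block that satisfies the constraints inside that block is a single rigid motion. The walls of the block are connected through faces. By (a), after subtracting a rigid motion, we may assume that $r=0$ on them. For $d=2$, Lemma \ref{lem:plane} applies with $\eta=0$ and gives $r=0$.

For $d=3$, the lemma shows that the horizontal components vanish on the midplane of each horizontal layer. The vertical component is affine on each square of that plane. By (c), it has a single value $\chi$ at each vertex, and $\chi=0$ on the boundary. Affinity gives $\chi_1-\chi_2+\chi_3-\chi_4=0$ on every square, so $\chi=0$ by induction from a corner. Each $r_i$ thus vanishes on a plane, and the claim follows.

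On one block, the part of $\J_{\Pi_k}$ formed by the constraints inside it therefore has the same null space as $\sum_F\|[r]\|_F^2$. In both forms, $\|\cdot\|_F$ may be replaced by the uniformly equivalent norm of $L^2(F)$. They then become forms on a finite-dimensional space that do not depend on $h$. Up to translation, there are finitely many blocks and colorings for each $k$, so the forms are equivalent with a constant depending only on $k$. Faces between different blocks carry all moments. Summing and using \eqref{eq:faces} gives $\J\le C_k\J_{\Pi_k}$, and Lemmas \ref{lem:block} and \ref{lem:criterion} apply.
\end{proof}

\subsection{General partitions and jumping coefficients}\label{sec:jumps}
We need the following subset selection result \cite{AB}. It is the dual set sparsification lemma of \cite{BDM}, with the standard basis as the second set, and is based on the barrier method of \cite{BSS}.

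\begin{lemma}\label{lem:select}
Let $v_1,\dots,v_m\in\R^s$ satisfy $\sum_lv_lv_l^T=I$, and let $s<k\le m$. A deterministic polynomial-time algorithm finds a set $T$ of at most $k$ indices with
\[
\sum_{l\in T}v_lv_l^T\ge\Big(\frac{1-\sqrt{s/k}}{1+\sqrt{m/k}}\Big)^2I .
\]
\end{lemma}

\begin{theorem}\label{thm:jumps}
Let $0<\varepsilon\le1$. For every partition as in Section 2 and all $\mu_i>0$, there is an admissible set $\Pi$ of variables with $|\mathcal S|=2$ such that
\[
m_\Pi\le n_\Pi\le\lceil(1+\varepsilon)r_dN\rceil,\qquad\omega_\Pi\le C\varepsilon^{-2}\Lg^2,
\]
with $C$ independent of the $\mu_i$. Under \eqref{eq:pblock}, it follows that $\cond(M^{-1}G)\le C\beta^{-2}\varepsilon^{-2}\Lg^2$.
\end{theorem}
\begin{proof}
For each class $\gamma$, choose an orthonormal basis of the restriction of $\mathcal R$ to its nodes. The candidates are the triples $l=(\gamma,\varphi,\{i,j\})$, with $\varphi$ in that basis and $i<j$ in $\Nb_\gamma$. There are $m\le CN$ of them, and
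\[
\J(r)=\sum_lf_l(r)^2,\qquad f_l(r)=(\mu_{ij}\tau_\gamma)^{1/2}(r_i-r_j,\varphi)_\gamma .
\]
Let $k=\lceil(1+\varepsilon)r_dN\rceil$. If $m\le k$, take all candidates. Otherwise, regard $\J$ as an inner product on $\mathcal R^N$ modulo its null space, which has dimension $s\le r_dN$. In an orthonormal basis, the vectors $v_l$ representing the $f_l$ satisfy $\sum_lv_lv_l^T=I$. Since $m/k\le C$ and $1-\sqrt{s/k}\ge\varepsilon/4$, Lemma \ref{lem:select} gives a set $\Pi$ with $\J\le C\varepsilon^{-2}\J_\Pi$. Lemmas \ref{lem:criterion} and \ref{lem:block} complete the proof.
\end{proof}

When $N_0/N\to1$, this number of constraints is asymptotically within the factor $1+\varepsilon$ of the number that \eqref{eq:maxwell} requires for invertibility alone. The selection is a global computation, and we make no claim about its practical cost.

\section{Lower bounds for the size of the coarse problem}
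Throughout this section we work in the Cartesian setting, with $H=1$ and $2\mu=1$.

\subsection{From the condition number to rigidity}
We say that $\Pi$ is \emph{$K$-rigid} if
\begin{equation}\label{eq:rigid}
\sum_F\|[w]\|_F^2\le K|w|_a^2\qquad\forall w\in\tV .
\end{equation}

\begin{lemma}\label{lem:converse}
Every admissible set $\Pi$ of full variables is $C\omega_\Pi^2$-rigid. Moreover, there is a constant $C_1$ such that, if $d=3$ and $H/h\ge C_1\omega_\Pi^2$, then the edge and face variables of $\Pi$ alone form a $C\omega_\Pi^2$-rigid set.
\end{lemma}
\begin{proof}
Let $v\in\V^{(i)}$ have vanishing primal values. Its extension $w'$ by zero belongs to $\tV$. Let $F$ be a face shared with $\Omega_j$. The function $y=(P_Dw')_j$ equals $-v/2$ at the nodes of $F$ and vanishes at the nodes of another interface face $F'$ of $\Omega_j$. Write $y=r+z$ as in \eqref{eq:split}. Then $\|r\|_F\le C\|r\|_{F'}=C\|z\|_{F'}$, and Lemma \ref{lem:tools} gives
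\[
\|v\|_F^2\le C\|\epsilon(y)\|_{L^2(\Omega_j)}^2\le C\omega_\Pi\|\epsilon(v)\|_{L^2(\Omega_i)}^2 .
\]
For $w\in\tV$, the function $v=(P_Dw)_i$ has vanishing primal values, because the variables are full. It equals $\pm[w]/2$ on the faces. Summation gives
\[
\sum_F\|[w]\|_F^2\le C\omega_\Pi|P_Dw|_a^2\le C\omega_\Pi^2|w|_a^2 .
\]

Now let $d=3$, and let $w$ satisfy only the edge and face constraints. Replace its values at each interface vertex by their mean. The result $w''$ belongs to $\tV$ and has the same jumps at the face nodes. A nodal basis function has energy at most $Ch$. Hence \eqref{eq:split} and Lemma \ref{lem:tools} give
\[
|w''-w|_a^2\le Ch\sum_{\gamma\text{ vertex}}\ \sum_{i,j\in\Nb_\gamma}\|w_i-w_j\|_\gamma^2\le C|w|_a^2+Ch\sum_F\|[w]\|_F^2 .
\]
Apply the first part to $w''$. If $\omega_\Pi^2h$ is small enough, the last term can be absorbed into the left-hand side.
\end{proof}

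\subsection{Maxwell's count is not sufficient in three dimensions}

\begin{lemma}\label{lem:gap}
Let $d=3$, and fix $H/h$ and $K$. There are $\delta>0$ and $n_0$ such that every $K$-rigid set $\Pi$ with $n\ge n_0$ satisfies $m_\Pi\ge(6+\delta)N$.
\end{lemma}
\begin{proof}
Suppose not. Then there is a sequence of $K$-rigid sets with $n\to\infty$ and $m_\Pi\le6n^3+o(n^3)$. In this proof, constants may depend on $K$ and $H/h$.

\emph{Step 1: a lattice inequality.} Index the cubes by their centers, translated to lie in $\mathbb Z^3$. Write $r_x(y)=t_x+Z_x(y-x)$, with $Z_x$ in the space $\mathbb K$ of skew matrices. Let $\mathcal X_n$ be the space of fields $r$ on $\mathbb Z^3$ that vanish outside the $(n-2)^3$ cubes not touching $\partial\Omega$. With $a$ running over $\{0,1\}^3\setminus\{0\}$, define
\[
(Jr)_x=\big(t_{x+a}-t_x-Z_{x+a}a,\ Z_{x+a}-Z_x\big)_a\in\E:=(\R^3\times\mathbb K)^7 .
\]
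This lists the values at $x$ and the gradients of the rigid motions $r_{x+a}-r_x$.

Assign each class $\gamma\subset\Omega$ to its adjacent cube $x$ with the smallest coordinates. All cubes adjacent to $\gamma$ lie in $x+\{0,1\}^3$. On piecewise rigid fields, the constraints assigned to $x$ are therefore linear functionals of $(Jr)_x$. Let $P_x$ be the orthogonal projection of $\E$ onto their span, and let $P=\bigoplus_xP_x$. Then $\operatorname{rank}P\le m_\Pi$.

Consider the Euclidean distance of the nodal values of $r$ on $\gamma$ from the subspace defined by the constraints on $\gamma$. It is a seminorm of $(Jr)_x$ that is bounded by $C|(Jr)_x|$ and vanishes on $\ker P_x$. It is thus bounded by $C|P_x(Jr)_x|$. For $r\in\mathcal X_n$, projecting the nodal values on each class gives $w\in\tV$ whose nodal values differ from those of $r$ by at most $C\|PJr\|$ in $\ell^2$. Since $|w|_a=|w-r|_a$ and $\|Jr\|^2\le C\sum_F\|[r]\|_F^2$, inequality \eqref{eq:rigid} yields
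\begin{equation}\label{eq:lattice}
\|Jr\|\le K_1\|PJr\|\qquad\forall r\in\mathcal X_n,
\end{equation}
with $K_1$ independent of $n$.

Let $u$ be the piecewise trilinear interpolant of $t$. On $x+[0,1]^3$ we have $|\nabla u-Z_x|\le C|(Jr)_x|$. Korn's first inequality therefore gives
\begin{equation}\label{eq:korn}
\|\nabla u\|_{L^2(\R^3)}^2+\sum_x|Z_x|^2\le C\|Jr\|^2\qquad\forall r\in\mathcal X_n .
\end{equation}
In particular, $PJ$ is injective on $\mathcal X_n$.

\emph{Step 2: a window with almost no redundancy.} Let $Y$ be the orthogonal projection onto the orthogonal complement of $PJ\mathcal X_n$ in the range of $P$. Its trace is at most $m_\Pi-6(n-2)^3=o(n^3)$. Choose integers $L=L_n\to\infty$ with $L\le n/4$ and $L^3n^{-3}\operatorname{tr}Y\to0$. The cubes not touching $\partial\Omega$ contain at least $(n/L)^3/C$ disjoint cubic windows of side $L$. For one of them, the corresponding diagonal block of $Y$ has trace $\delta_n^2\to0$. Hence $\|Yf\|\le\delta_n\|f\|$ for all $f$ supported in this window.

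We rescale the window to $U=(0,1)^3$, regard lattice fields as piecewise constant functions, and multiply all lattice norms by $L^{-3/2}$. Given $f\in L^2(U;\E)$, let $f_n$ consist of its cell averages, extended by zero. Choose $r_n\in\mathcal X_n$ such that $PJr_n$ is the orthogonal projection of $f_n$ onto $PJ\mathcal X_n$, and set $q_n=f_n-Jr_n$. Then $Pq_n=Yf_n$, so that
\begin{equation}\label{eq:qn}
\|Jr_n\|\le K_1\|f\|,\qquad\|Pq_n\|\le\delta_n\|f\| .
\end{equation}
We subtract from the translations $t_n$ of $r_n$ their mean over the window. This does not change $Jr_n$.

Define the injective map $\iota:\R^{3\times3}\to\E$ by $\iota(X)=(Xa,0)_a$. By \eqref{eq:korn} and Rellich's theorem, along a subsequence, $t_n/L\to u^f$ strongly and $Z_n\rightharpoonup Z^f$ weakly in $L^2(U)$. Consequently,
\begin{equation}\label{eq:limit}
q_n\rightharpoonup q^f:=f-\iota(\nabla u^f-Z^f)\quad\text{in }L^2(U;\E),\qquad\|u^f\|_{H^1(U)}\le C\|f\| .
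\end{equation}
All these maps are linear in $f$ and uniformly bounded. A diagonal argument over a countable dense set thus gives one subsequence that works for all $f$.

\emph{Step 3: localization.} Let $\mathcal M$ be the closed span in $L^2(U;\E)$ of the products $\phi q^f$, with $\phi\in C_c^\infty(U)$. Let $\mathcal C$ be the closure of the set of fields $\iota(\nabla v-Z)$, with $v\in C_c^\infty(U;\R^3)$ and $Z\in C_c^\infty(U;\mathbb K)$. We claim that
\begin{equation}\label{eq:angle}
\|q\|\le(1+K_1)\,\dist(q,\mathcal C)\qquad\forall q\in\mathcal M .
\end{equation}
It suffices to consider a finite sum $q=\sum_j\phi_jq^{f_j}$. If $\phi_x$ is the value of $\phi$ at the rescaled site $x$, then
\[
(J(\phi r))_{x,a}-\phi_x(Jr)_{x,a}=(\phi_{x+a}-\phi_x)\big(t_{x+a}-Z_{x+a}a,\ Z_{x+a}\big).
\]
For $r=r_n$, the right-hand side converges strongly to $\iota(u^f\otimes\nabla\phi)$, because $t_n/L\to u^f$ and $Z_n/L\to0$. Hence
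\[
\bar q_n:=\sum_j\phi_jq_{n,j}=g_n-Js_n,\qquad s_n=\sum_j\phi_jr_{n,j}\in\mathcal X_n,
\]
where $g_n$ converges strongly to $g=\sum_j\big(\phi_jf_j+\iota(u^{f_j}\otimes\nabla\phi_j)\big)$. We also have
\[
g-q=\sum_j\iota\big(\nabla(\phi_ju^{f_j})-\phi_jZ^{f_j}\big)\in\mathcal C .
\]
Since $P$ commutes with multiplication by $\phi_j$, \eqref{eq:qn} gives $\|P\bar q_n\|\to0$.

Given smooth, compactly supported $v$ and $Z$, let $\rho_n\in\mathcal X_n$ have translations $Lv$ and rotations $Z$, sampled at the sites. Then $J\rho_n\to\iota(\nabla v-Z)$ strongly. Write $\bar q_n=(g_n-J\rho_n)-J(s_n-\rho_n)$ and apply \eqref{eq:lattice} to $s_n-\rho_n$. We obtain
\[
\|\bar q_n\|\le(1+K_1)\|g_n-J\rho_n\|+K_1\|P\bar q_n\| .
\]
Since $\bar q_n\rightharpoonup q$, it follows that $\|q\|\le(1+K_1)\|g-\iota(\nabla v-Z)\|$. Taking the infimum proves \eqref{eq:angle}.

\emph{Step 4: pointwise consequences.} The closed space $\mathcal M$ is invariant under multiplication by bounded measurable scalar functions, and it contains every $q^f$. Its orthogonal projection commutes with these multiplications and is therefore a matrix multiplication operator. Thus $\mathcal M$ consists of the fields with values in a measurable family of subspaces $\mathcal M(y)\subset\E$.

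For a unit vector $\theta$, let
\[
\E_\theta=\{\iota(\zeta\otimes\theta-Z):\zeta\in\R^3,\ Z\in\mathbb K\}.
\]
This space has dimension $6$, because $\zeta\otimes\theta$ is skew only for $\zeta=0$. Its orthogonal projection $T_\theta$ is continuous in $\theta$.

For $g\in L^2(U;\E_\theta)$, the distance of $g\cos(s\theta\cdot y)$ from $\mathcal C$ tends to zero as $s\to\infty$. For smooth, compactly supported $g$, this follows by taking $v=s^{-1}\zeta(y)\sin(s\theta\cdot y)$, and the general case follows by density. Apply \eqref{eq:angle} to $q\cos(s\theta\cdot y)$ and let $s\to\infty$. We find $\|q\|\le(1+K_1)\|(I-T_\theta)q\|$ for all $q\in\mathcal M$. Multiplying by indicator functions, and using countable dense sets and continuity, we obtain the same inequality on $\mathcal M(y)$ for almost every $y$ and all $\theta$. In particular, for almost every $y$,
\begin{equation}\label{eq:transversal}
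\mathcal M(y)\cap\E_\theta=\{0\}\qquad\text{for all }\theta .
\end{equation}

Next, let $\sigma\in\mathcal M^\perp$ have values in $\E_{e_1}^\perp$, and take $f=\sigma\cos(sy_1)\in\mathcal M^\perp$. Since $(f,q^f)=0$, \eqref{eq:limit} gives
\[
\|f\|^2=\big(f,\iota(\nabla u^f-Z^f)\big)=\sum_{j=2,3}\big(\sigma_j\cos(sy_1),\partial_ju^f\big),
\]
where $\sigma_2,\sigma_3\in L^2(U;\R^3)$ do not depend on $s$. If $\sigma_j$ is smooth and compactly supported, integration by parts in $y_j$ and then in $y_1$ bounds its term by $Cs^{-1}\|u^f\|_{H^1(U)}$. By density and the bound in \eqref{eq:limit}, the right-hand side tends to zero in general. The left-hand side tends to $\|\sigma\|^2/2$, so $\sigma=0$. Hence $\mathcal M(y)+\E_{e_1}=\E$ for almost every $y$.

\emph{Step 5: parity.} Fix $y$ for which this identity and \eqref{eq:transversal} hold. The real space $\E/\mathcal M(y)$ then has dimension $6$, and the map
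\[
\R^3\times\mathbb K\to\E/\mathcal M(y),\qquad(\zeta,Z)\mapsto\iota(\zeta\otimes\theta-Z)+\mathcal M(y),
\]
is invertible for every unit vector $\theta$. In fixed bases, three columns of its matrix are linear in $\theta$ and the other three are constant. Its determinant is therefore continuous and odd on the sphere, and so it vanishes somewhere. This contradiction completes the proof.
\end{proof}

\begin{remark}
In two dimensions, the determinant in Step 5 is a quadratic form in $\theta$, which can be definite. This is the case for the Cauchy--Riemann operator, and identity \eqref{eq:null} is a discrete form of the integration by parts that proves its coercivity on $H_0^1$.
\end{remark}

\subsection{The threshold}
Fix the coefficients and the boundary conditions. A \emph{family} assigns a set $\Pi$ of full primal variables to each pair $(n,H/h)$. It is \emph{quasi-optimal} if all its sets are admissible and $\cond(M^{-1}G)\le C_0(1+\log(H/h))^2$, with $C_0$ independent of $n$ and $H/h$. Its \emph{density} is
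\[
\sup_{H/h}\ \limsup_{n\to\infty}\ \frac{n_\Pi}{N}.
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
In the Cartesian setting, under \eqref{eq:pblock}, the infimum of the densities of quasi-optimal families equals $d-1$. For $d=2$ and $\Gamma_d=\partial\Omega$, it is attained by the alternating family. For $d=3$, it is not attained, whichever sides are clamped.
\end{theorem}
\begin{proof}
Use $\Pi_k$ for $n\ge k$, and all rigid moments on all interface faces for $n<k$. By Theorem \ref{thm:near}, and by \eqref{eq:faces} and Lemmas \ref{lem:criterion} and \ref{lem:block} for $n<k$, this family is quasi-optimal. Letting $k\to\infty$ shows that the infimum is at most $d-1$.

For $d=2$, a class is shared by at most four subdomains. Then \eqref{eq:maxwell} gives $n_\Pi\ge(n-2)^2$, so the density is at least $1$. For a clamped boundary, Theorem \ref{thm:alt} gives equality.

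For $d=3$, consider a quasi-optimal family. Since $\beta^2\ge\min\{1,\mu/\lambda\}$, Lemma \ref{lem:block} gives $\omega_\Pi\le C_0'\Lg^2$, with $C_0'$ independent of $n$ and $H/h$. Fix $H/h$ so large that $H/h\ge C_1(C_0'\Lg^2)^2$. By Lemma \ref{lem:converse}, the edge and face variables form a $K$-rigid set $\Pi'$, with $K$ independent of $n$. Each of them is shared by at most four subdomains. Lemma \ref{lem:gap} now gives
\[
3n_\Pi\ge m_{\Pi'}\ge(6+\delta)N
\]
for all large $n$. The density is therefore at least $2+\delta/3$.
\end{proof}

\section{Conclusion}
For constant coefficients on Cartesian partitions, the polylogarithmic bound for the block BDDC/FETI-DP preconditioner requires asymptotically at least $d-1$ full primal displacement variables per subdomain, and any larger number is sufficient. The value $d-1$ is reached in the plane when the boundary is clamped, and it is never reached in three dimensions. On shape-regular partitions with arbitrary jumps of the shear modulus, $1+\varepsilon$ pairwise constraints per rigid body mode preserve the bound for the FETI-DP block, up to a factor $C\varepsilon^{-2}$.

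Some questions remain open. The proof of Lemma \ref{lem:gap} uses compactness and gives no rate for the growth of the condition number near the threshold. We have not decided whether the planar threshold is attained when part of the boundary carries tractions. The lower bounds concern the method of Section 3, and not variants with modified local problems. Finally, we report no numerical experiments, so the practical balance between a smaller coarse problem and a larger iteration count remains to be measured.

\end{document}
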